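# On Posterior Consistency of Misspecified Bayesian Changepoint Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian changepoint models are nearly always fitted with a likelihood that is only approximately right. We determine when the posterior nevertheless finds the right number of changes, for a general parametric likelihood and independent data. The answer depends on the data only through one index $\rho$, the reciprocal of the critical learning rate of the likelihood. Suppose that $d$ parameters change and that the prior change probability is $1/n$. The posterior is consistent if $\rho<2+d/2$. If $\rho>2+d/2$, it reports $n^{1-4/(2\rho-d)+o(1)}$ changes. A beta hyperprior on the change probability makes this failure worse, and produces a number of changes proportional to $n$. For a Gaussian likelihood, $\rho$ is the optimal sub-Gaussian variance proxy of the errors divided by the working variance. We also treat spike-and-slab regression with many covariates and unequal variances. There, with sub-Gaussian errors, the covariates are selected correctly on both sides of the threshold.

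## 1 Introduction

In economic and social applications, the number of structural changes in a series is often the main finding. The likelihood behind that finding is usually chosen for convenience. Prices are given Gaussian errors of constant variance, and weekly counts are treated as Poisson. A flexible changepoint model can make up for a poor likelihood by adding segments. It is therefore important to know how wrong the likelihood may be before this happens.

The standard Bayesian model declares each time point a change independently and draws a new parameter for every segment. It was studied by Yao (1984), extended to product partition models by Barry and Hartigan (1992, 1993), and can be computed exactly (Fearnhead, 2006). Its sensitivity to outliers is well known, as is that of penalized least squares. This has motivated robust methods such as those of Knoblauch et al. (2018) and Fearnhead and Rigaill (2019).

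Guha and Datta (2021) combine this model with spike-and-slab variable selection. They study Bayes factors between the true configuration and given alternatives, and remark that their conclusions persist when the error variance differs between segments. Their remark leads to our question: under which misspecifications is the whole posterior, summed over all partitions, consistent?

### 1.1 Recent theoretical results

Consistency for the partition or its size was studied under particular models and priors by Barry and Hartigan (1992), Lee (1998), Lian (2010) and Du et al. (2016). Martin and Shen (2017) obtain contraction rates in the Gaussian sequence model. Berlind et al. (2025) prove localization rates for a single change with sub-Gaussian or mixing data. These works give sufficient conditions. They do not locate the boundary of consistency under a wrong likelihood or describe the posterior beyond it.

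For finite mixtures, Cai et al. (2021) show that arbitrarily slight misspecification makes the posterior number of components diverge. For well-specified Dirichlet process mixtures, a hyperprior can restore consistency (Ascolani et al., 2023). Changepoint models behave differently in both respects.

### 1.2 Our contributions and outline

(i) We find the first-order asymptotics of the total evidence for $k$ changes. Each spurious change earns $(\kappa/2)\log(n/k)$, where $\kappa=\max\{\rho-d/2,\,2-d,\,0\}$.

(ii) For every polynomially small change probability, we obtain the threshold for posterior consistency and the exact growth exponent of the number of changes beyond it. The prior restricts neither the number of changes nor the segment lengths.

(iii) We show that learning the change probability turns polynomial overfitting into linear overfitting.

(iv) We carry the threshold over to changing linear regression with variable selection. This shows exactly how much inequality of variances the posterior tolerates.

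To our knowledge, these are the first matching positive and negative results for misspecified Bayesian changepoint models.

Several ingredients are borrowed. The inequality defining $\rho$ is the central condition of van Erven et al. (2015); see also Grünwald and van Ommen (2017). Our lower bound uses the classical law for maximal segment sums (Erdős and Rényi, 1970; Karlin and Dembo, 1992). Our upper bound uses fractional moments, as in disordered pinning models (Derrida et al., 2009), and a multiscale count in the spirit of Verzelen et al. (2023). The main new step is a grouping of partitions under which the two bounds meet.

Section 2 gives the framework, Section 3 the results and Section 4 examples. Proofs are in the Appendix.

## 2 Mathematical/Asymptotic Framework

Let $z_1,\dots,z_n$ be independent. The true change points $\tau_1<\dots<\tau_K$ divide $\{1,\dots,n\}$ into segments $A_0,\dots,A_K$, and $z_i\sim Q_j$ for $i\in A_j$. The working family $\{f_\theta:\theta\in\Theta\}$ has $f_\theta>0$ and $\Theta\subset\mathbb R^d$ open. It need not contain any $Q_j$. The hierarchical model is

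$$
\begin{aligned}
&z_i\mid\theta_I\sim f_{\theta_I},\quad i\in I,\ I\in m;\qquad \theta_I\mid m\overset{\rm iid}{\sim}\pi;\\
&\mathbf 1\{m\text{ has a change after }i\}\overset{\rm iid}{\sim}\text{Bernoulli}(p_n),\quad 1\le i<n.
\end{aligned}\tag{2.1}
$$

Here $m$ is a partition into intervals, with $k=k(m)$ change points $t_1<\dots<t_k$. We allow the likelihood to be raised to a power $\omega_n$, which may be any statistic with $\omega_n\to1$ in probability. The ordinary posterior has $\omega_n=1$.

Let $\theta_j$ maximize $E_{Q_j}\log f_\theta$. For $i\in A_j$ put $X_i(\theta)=\log\{f_\theta(z_i)/f_{\theta_j}(z_i)\}$, and define

$$
S_I(\theta)=\sum_{i\in I}X_i(\theta),\qquad W(I)=\int e^{\omega_nS_I(\theta)}\pi(\theta)\,d\theta,\qquad \mathcal Z_k=\sum_{m:\,k(m)=k}\ \prod_{I\in m}W(I).
$$

If each partition with $k$ changes has prior mass $q_n(k)$, the posterior satisfies $\Pi(k\mid z)\propto q_n(k)\mathcal Z_k$. We call it **consistent** if

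$$
\Pi\big(k=K,\ \max_j|t_j-\tau_j|\le\log n\mid z\big)\to1\quad\text{in probability.}
$$

### 2.1 Changing linear model with variable selection

Let $z_i=(x_i,y_i)$, with $d_n$ available covariates. As in Guha and Datta (2021), one covariate set $\mathcal S$ is shared by all segments:

$$
y_i\sim\mathcal N(x_{i,\mathcal S}'\beta_I,\hat\sigma^2),\ i\in I;\qquad \beta_I\overset{\rm iid}{\sim}\mathcal N(0,V\,\mathrm{Id});\qquad \Pi(\mathcal S)\propto\tilde p_n^{\,|\mathcal S|}.\tag{2.2}
$$

The partition has the prior in (2.1), and $V>0$ is fixed. Every $\mathcal S$ contains the intercept and has at most $\bar d$ elements, where $\bar d$ is fixed. A single estimate $\hat\sigma^2$, with limit $\sigma^2$, is used for all models. Given $\mathcal S$, this is (2.1) with $\omega_n=\sigma^2/\hat\sigma^2$.

## 3 Theoretical Properties

Let $g$ be either $g(t)=\log(1+t)$ or $g(t)=t$. We make the following assumptions for every $j$.

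- **(A1)** $K$ and the laws $Q_j$ are fixed, and $|A_j|\ge c_0n$ for some $c_0>0$.
- **(A2)** $\theta_j\in\Theta$, and consecutive $\theta_j$ are distinct. The function $R_j(\theta)=-E_{Q_j}X(\theta)$ equals $\frac12(\theta-\theta_j)'\mathcal J_j(\theta-\theta_j)+o(|\theta-\theta_j|^2)$, with $\mathcal J_j$ positive definite.
- **(A3)** $E_{Q_j}\sup_\theta X(\theta)<\infty$. For each $\epsilon>0$ there is $c>0$ such that a sample of size $L$ from $Q_j$ satisfies $\sup_{|\theta-\theta_j|\ge\epsilon}\sum_{i\le L}X_i(\theta)\le-cL$ with probability tending to one.
- **(A4)** For some $b_0$ and some function $M$ with $E_{Q_j}M^2<\infty$,
$$|\log f_\theta(z)-\log f_{\theta'}(z)|\le M(z)\,e^{b_0g(|\theta|+|\theta'|)}\,|\theta-\theta'|.$$
If the index $\rho$ defined below is finite, then also $E_{Q_j}e^{cM}<\infty$ for some $c>0$.
- **(A5)** $\pi$ is continuous and positive on $\Theta$, and $\sup_\theta e^{bg(|\theta|)}\pi(\theta)<\infty$ for every $b$.

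Conditions (A2)–(A4) are of the usual kind for misspecified parametric models (compare Kleijn and van der Vaart, 2012). Gaussian priors satisfy (A5).

With $\inf\emptyset=\infty$, define

$$
\rho_j=\inf\Big\{r>0:\ E_{Q_j}\big(f_\theta/f_{\theta_j}\big)^{1/r}\le1\ \text{ for all }\theta\in\Theta\Big\},
$$

$$
\rho=\max_j\rho_j,\qquad \kappa=\max\{\rho-d/2,\ 2-d,\ 0\}.
$$

By Jensen's inequality, the defining inequality holds for every $r>\rho_j$. A correct likelihood has $\rho\le1$.

The first result does not involve the prior on partitions.

**Theorem 1.** *Under A1–A5, if $k\to\infty$ and $k/n\to0$, then*

$$
\frac{\log\mathcal Z_k}{k\log(n/k)}\to\frac\kappa2\quad\text{in probability.}
$$

The prior in (2.1) charges $\log(1/p_n)$ for each change. Balancing this charge against the evidence gives the main result.

**Theorem 2.** *Assume A1–A5, and let $p_n=n^{-a+o(1)}$ with $a>0$.*

*(i) If $\kappa<2a$, the posterior is consistent.*

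*(ii) If $2a\le\kappa\le\infty$, then for every $\epsilon>0$,*

$$
\Pi\left(\Big|\frac{\log(1+k)}{\log n}-\Big(1-\frac{2a}{\kappa}\Big)\Big|>\epsilon\ \Big|\ z\right)\to0\quad\text{in probability.}
$$

**Remark 1.** For $p_n=1/n$ the threshold is $\rho=2+d/2$. At the threshold itself we show only that $1+k=n^{o(1)}$, and do not decide consistency.

**Remark 2.** We never use that $f_\theta$ integrates to one. Tempering the likelihood by a fixed power $\omega$ is therefore covered, and it multiplies $\rho$ by $\omega$. If $\rho=\infty$, no fixed tempering and no polynomial $p_n$ gives consistency.

Next we let the data choose the change probability, as in Barry and Hartigan (1993).

**Theorem 3.** *Assume A1–A5. Give the change probability a fixed beta prior restricted to $(0,p_0)$, where $p_0\le1$.*

*(i) If $\rho<2+d/2$, there is $\bar p>0$ such that the posterior is consistent whenever $p_0\le\bar p$.*

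*(ii) If $\rho>2+d/2$, then for every $p_0$ there is $c>0$ such that $\Pi(k\ge cn\mid z)\to1$ in probability. Moreover, with posterior probability tending to one, the segment parameter is at distance at least $c$ from its target $\theta_j$ at $cn$ or more time points.*

**Remark 3.** The restriction on $p_0$ in (i) cannot be dropped. Take $f_\theta=\mathcal N(\theta,1)$, $\pi=\mathcal N(0,1)$, $K=0$ and $Q_0=\mathcal N(0,2)$, so that $\rho=2$. The partition into singletons reproduces $Q_0$ exactly and has exponentially large evidence. For $p_0=1$ its prior mass is only polynomially small.

For variable selection we assume the following.

- **(B1)** The $x_i$ are the first $d_n\le n^{C}$ coordinates of iid copies of a uniformly bounded random sequence whose first coordinate is 1. The eigenvalues of $E\,x_{\mathcal S}x_{\mathcal S}'$ are bounded away from zero over $|\mathcal S|\le2\bar d$.
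- **(B2)** For $i\in A_j$, $y_i=x_i'\beta_j+e_i$. The errors are independent of each other and of the covariates. On $A_j$ they have a fixed law with mean zero and finite variance. The $\beta_j$ are fixed and consecutive ones differ. The set $\mathcal S^*$ formed by their supports and the intercept has size $d\le\bar d$.
- **(B3)** $\log(1/\tilde p_n)/\log n\to\infty$, $\log(1/\tilde p_n)=o(n)$, and $\hat\sigma^2\to\sigma^2\in(0,\infty)$ in probability.

Let $v_j=\sup_{s\ne0}2s^{-2}\log Ee^{se_i}$, $i\in A_j$, be the optimal sub-Gaussian variance proxy of the errors.

**Theorem 4.** *Assume A1 and B1–B3 for (2.2), and let $p_n=n^{-a+o(1)}$ with $a>0$. Put $\rho=\max_jv_j/\sigma^2$ and $d=|\mathcal S^*|$.*

*(i) If $\rho<\infty$, then $\Pi(\mathcal S=\mathcal S^*\mid z)\to1$ in probability, and both parts of Theorem 2 hold.*

*(ii) If $\rho=\infty$, then $\Pi(\mathcal S=\mathcal S^*,\ k\le n^{1-\epsilon}\mid z)\to0$ in probability for every $\epsilon>0$.*

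**Remark 4.** Suppose the errors are Gaussian with variances $\sigma_j^2$, the working variance $\sigma^2$ is their pooled value, and $p_n=1/n$. The posterior is consistent when $\max_j\sigma_j^2/\sigma^2<2+d/2$ and inconsistent when the inequality is reversed. The spurious segments in our proof have logarithmic length and data-dependent positions. Bayes factors against alternatives with fixed change fractions do not detect them.

## 4 Examples

The examples are exact calculations. We take $d=1$, $p_n=1/n$ and a Gaussian $\pi$, so the threshold is $\rho=5/2$.

### 4.1 Example 1: a Gaussian likelihood

Suppose the error standard deviation is 2 on one tenth of the series and 1 elsewhere. With the pooled variance, $\rho=40/13$, and the posterior reports $n^{15/67+o(1)}$ changes.

With errors $(1-\epsilon)\mathcal N(0,1)+\epsilon\mathcal N(0,9)$ and $\sigma^2=1$, we have $\rho=9$. The count is $n^{13/17+o(1)}$ for every fixed $\epsilon>0$.

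Laplace errors give $\rho=\infty$ and $n^{1-o(1)}$ changes, even when the working variance is correct.

### 4.2 Example 2: counts

Take a Poisson likelihood with log mean $\theta$, and $g(t)=t$. For counts $y$ with mean $\mu$, the inequality defining $\rho$ becomes

$$
\log Ee^{uy/r}\le\mu(e^u-1)/r\quad\text{for all }u.
$$

If events are recorded in batches of size $h$, so that $y/h$ is Poisson, then $\rho=h$. Pairs leave the posterior consistent, while triples produce $n^{1/5+o(1)}$ changes. For negative binomial counts the left side is infinite for large $u$, so $\rho=\infty$ however mild the overdispersion.

### 4.3 Example 3: robust likelihoods

Take $\log f_\theta(y)=-|y-\theta|$ and centered Student data with finite mean. For $\theta>0$,

$$
Ee^{X(\theta)/r}\ge e^{\theta/r}P(y>\theta),
$$

which is unbounded in $\theta$. Hence $\rho=\infty$ even for this median-based likelihood.

In contrast, suppose $\log f_\theta$ is uniformly bounded and uniformly Lipschitz. Hoeffding's lemma with (A2) and (A3) then gives $\rho<\infty$, so sufficient tempering yields consistency.

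## 5 Appendix

Constants $c,C>0$ may change from line to line and do not depend on $n$, $k$ or $L$. "With high probability" means with probability tending to one. Intervals consist of consecutive integers. Write

$$
M_i=M(z_i),\qquad r_j(\theta)=\min(|\theta-\theta_j|^2,1),\qquad \phi_n=\frac{p_n}{1-p_n}.
$$

Let $\Psi(k)=k\log(en/k)$ for $1\le k\le n$, and $\Psi(k)=0$ for $k\le0$. Then $\Psi$ is nondecreasing and $\Psi(k+1)\le\Psi(k)+\log(en)$.

### Proof of Theorem 1

Since $k\log(n/k)/\log n\to\infty$, the theorem follows from Propositions 1 and 2 below, with $x=n$ in Proposition 1.

#### Part 1: the upper bound

Assume $\rho<\infty$. For an interval $J\subset A_j$ and constants $\delta,b>0$, define

$$
G(J)=\sup_\theta\big\{S_J(\theta)+\delta|J|r_j(\theta)-b\,g(|\theta-\theta_j|)\big\},
$$

$$
H((s,t])=\max_{s\le u\le t}\big\{G((s,u])+G((u,t])\big\}.
$$

Let $\bar G$ be $G$ with $3b$ in place of $b$. Then $G(\emptyset)=0$ and $0\le\bar G\le G\le H$. If $J$ is split into three possibly empty intervals, then

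$$
\bar G(J)\le G(J_1)+G(J_2)+G(J_3).\tag{5.1}
$$

**Lemma 1.** *Let $0<\lambda<1/\rho$. There are $\delta,b>0$ such that, for every $\epsilon>0$, every nonempty interval $J$ within a true segment satisfies $Ee^{\lambda H(J)}\le C_\epsilon|J|^\epsilon$.*

*Proof.* Decreasing $\delta$ or increasing $b$ decreases $H$, so we may treat one true segment. Drop the index $j$, translate $\theta_j$ to 0, and take the interval to be $(0,L]$. Fix $\lambda<\lambda_1<\lambda_2<\lambda_3<1/\rho$, and put $\psi_\theta(s)=Ee^{sX(\theta)}$.

*Step 1: a strict moment inequality.* We claim that

$$
\psi_\theta(\lambda_2)\le e^{-c\,r(\theta)}\quad\text{for all }\theta.\tag{5.2}
$$

Take $s$ and $\epsilon_0$ small and fixed. For $|\theta|\le\epsilon_0$, (A2) and (A4) give

$$
\psi_\theta(s)\le1-sR(\theta)+Cs^2|\theta|^2\le1-c|\theta|^2.
$$

Since $\psi_\theta$ is log-convex and $\psi_\theta(\lambda_3)\le1$, this proves (5.2) for such $\theta$.

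For $|\theta|\ge\epsilon_0$, (A3) at one fixed sample size gives $P(X(\theta)\le-c)\ge c'$ uniformly in $\theta$. With $\alpha=\lambda_2/\lambda_3$, the function $\alpha e^{\lambda_3x}+1-\alpha-e^{\lambda_2x}$ is nonnegative, and it is bounded away from zero on $x\le-c$. Its expectation at $x=X(\theta)$ is at most $1-\psi_\theta(\lambda_2)$. This proves (5.2).

We can therefore choose $\delta$ so that

$$
E\exp\{s(X(\theta)+2\delta r(\theta))\}\le1\quad\text{for all }\theta\text{ and }0\le s\le\lambda_2.\tag{5.3}
$$

*Step 2: a polynomial bound.* Let $G^+$ be $G$ with $2\delta$ in place of $\delta$. For $\nu=1,2,\dots$, cover $\{\theta\in\Theta:\nu-1\le|\theta|<\nu\}$ by at most $C(\nu Le^{2b_0g(\nu)})^d$ sets of diameter $hL^{-1}e^{-2b_0g(\nu)}$, where $h$ is a small constant.

On each set, $S_{(0,L]}+2\delta Lr$ oscillates by at most $Ch(1+L^{-1}\sum_iM_i)$. By Hölder's inequality, (5.3) and (A4), its supremum over the set has exponential moment of order $\lambda_1$ at most $C$. Summing over the sets, with $b$ large, gives

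$$
Ee^{\lambda_1G^+((0,L])}\le CL^d,\qquad Ee^{\lambda_1H((0,L])}\le CL^{2d+1}.\tag{5.4}
$$

We may now assume that $L$ is large.

*Step 3: a good event.* Put $\tilde S_J=S_J-ES_J$. Let $\Omega$ be the event that, for all intervals $J\subset(0,L]$ and all $\theta,\theta'\in\Theta$ in the unit ball,

$$
G^+(J)\le C_1\log L,\qquad |\tilde S_J(\theta)-\tilde S_J(\theta')|\le(\log L)^2|J|^{1/2}|\theta-\theta'|+1.\tag{5.5}
$$

For any $D$, a large $C_1$ gives $P(\Omega^c)\le CL^{-D}$. The first inequality follows from (5.4). The second follows from Bernstein's inequality on an $L^{-2}$-net, and extends off the net by (A4) when $\max_iM_i\le(\log L)^2$.

For $D$ large, Hölder's inequality and (5.4) give $E[e^{\lambda H((0,L])};\Omega^c]\le C$. On $\Omega$, the supremum defining $G(J)$ may be restricted to

$$
|J|\,r(\theta)\le(C_1/\delta)\log L,\tag{5.6}
$$

because the expression being maximized is negative elsewhere.

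*Step 4: one segment.* For $J=(0,L]$, cover the ball (5.6) by a net of mesh $L^{-1/2}(\log L)^{-2}$. The net has $O((\log L)^{3d})$ points. By (5.5) and (A2), moving to the nearest net point changes $S_J+\delta Lr$ by $o(\log L)$ on $\Omega$. Thus (5.3) gives $Ee^{\lambda G((0,L])}\le L^{o(1)}$.

*Step 5: two segments.* Put $\Lambda=(\log L)^6$. Suppose $J'\subsetneq J$ share an endpoint and $|J\setminus J'|\le|J|/\Lambda$. Then $|J|\ge\Lambda$, so (5.6) gives $|\theta|^2\le C\log L/|J|<1$. For these $\theta$, (5.5) and $R\ge0$ give

$$
S_{J\setminus J'}(\theta)+\delta|J\setminus J'|r(\theta)\le2.
$$

Hence $G(J)\le G(J')+2$ on $\Omega$.

Divide $\{0,\dots,L\}$ geometrically, from both ends, into $O(\Lambda\log L)$ runs $[s,s']$ with $s'-s\le\min(s,L-s')/\Lambda$. On $\Omega$,

$$
H((0,L])\le4+\max_{[s,s']}\big\{G((0,s])+G((s',L])\big\}.
$$

The two terms in braces are independent, so Step 4 completes the proof. ∎

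Fix $\kappa'>\kappa$. Choose $\kappa_1\in(\kappa,\kappa')$, and put $\rho_1=\kappa_1+d/2$ and $\eta=1/\rho_1$. Then

$$
\rho_1>\max(\rho,1),\qquad \rho_1-1\ge\kappa_1/2.\tag{5.7}
$$

Choose $\bar\omega\in(1,2]$ with $\lambda=\bar\omega\eta<1/\rho$, and take $\delta,b$ from Lemma 1. For an interval $B$ within a true segment, let

$$
Y_k(B)=\sum_{\substack{\text{partitions of }B\\ \text{with }k\text{ changes}}}\ \prod_I|I|^{-d/2}e^{\bar\omega\bar G(I)}.
$$

**Lemma 2.** *For every $\epsilon>0$, with $L=|B|$ and $(L/0)^0=1$,*

$$
\big(EY_k(B)^\eta\big)^{1/\eta}\le C^{k+1}L^{-d/2+\epsilon}(L/k)^{k\kappa'/2}.
$$

*Proof.* The case $k=0$ follows from Lemma 1. Let $k\ge1$ and $B=(0,L]$. For a partition $0=t_0<\dots<t_{k+1}=L$, put

$$
u_i=\lfloor\log_2(t_{i+1}-t_i)\rfloor\quad(0\le i\le k),\qquad w_i=2^{\min(u_{i-1},u_i)}\quad(1\le i\le k).
$$

Let $U_i$ be the dyadic interval of length $w_i$ that contains $t_i$. Since $w_i$ is at most the length of either adjacent segment, $U_i$ lies in $(0,L]$ and contains no other change point. Dyadic intervals are nested or disjoint, so the $U_i$ are disjoint.

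Group the partitions into cells according to $u=(u_0,\dots,u_k)$ and $(U_1,\dots,U_k)$. Write

$$
u^*=\max_iu_i=u_{i^*},\qquad |u|=\sum_iu_i,\qquad s=|u|-u^*,\qquad \mu=\sum_{i=1}^k\min(u_{i-1},u_i).
$$

A cell contains at most $2^\mu$ partitions.

There are at most $3^k2^{s-\mu}$ cells with a given $u$. To see this, choose $U_1,\dots,U_{i^*}$ in order from the left. Given the previous choice, $t_i$ ranges over at most $2\cdot2^{u_{i-1}}$ consecutive integers. This leaves at most $3\cdot2^{u_{i-1}}/w_i$ choices of $U_i$. Choose $U_k,\dots,U_{i^*+1}$ in the same way from the right.

By (5.1), every partition in a cell satisfies $\sum_I\bar G(I)\le\Xi$, where $\Xi$ is the sum of $H$ over the $U_i$ and of $G$ over the $k+1$ gaps they leave. These terms are independent. Lemma 1 therefore gives $Ee^{\lambda\Xi}\le C^{k+1}2^{\epsilon'|u|}$ for any $\epsilon'>0$.

Apply $(\sum a_i)^\eta\le\sum a_i^\eta$ to the sum over cells. Using (5.7),

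$$
\begin{aligned}
EY_k(B)^\eta&\le C^{k+1}\sum_u2^{\epsilon'|u|}\,2^{\eta\{\kappa_1s-(\rho_1-1)\mu-du^*/2\}}\\
&\le C^{k+1}\sum_u2^{\epsilon'|u|}\,2^{\eta\{\kappa_1(2s-\mu)/2-du^*/2\}}.
\end{aligned}\tag{5.8}
$$

For $1\le v\le u^*$, let the set $\{i:u_i\ge v\}$ have $N_v$ elements, forming $D_v$ runs of consecutive indices. Then $s=\sum_v(N_v-1)$ and $\mu=\sum_v(N_v-D_v)$. Also $D_v\le k+2-N_v$ and $D_v\le N_v\le L2^{-v}$. Therefore

$$
2s-\mu=\sum_v(N_v+D_v-2)\le\sum_{v\ge1}\min(k,2L2^{-v})\le k\log_2(L/k)+4k.
$$

Next, $2^{u^*}\ge L/(2k+2)$, so $2^{-du^*/2}\le C^{k+1}L^{-d/2}$. Finally, the arithmetic–geometric mean inequality gives $2^{|u|}\le L(L/k)^k$, and $\sum_u2^{-\epsilon'|u|}\le C^{k+1}$. Hence

$$
\sum_u2^{\epsilon'|u|}\le C^{k+1}\{L(L/k)^k\}^{2\epsilon'}.
$$

Substitute these bounds in (5.8) and take $\epsilon'$ small. ∎

We now account for the true changes. The *pieces* of a segment $I$ are the nonempty sets $I\cap A_j$. The longest one, with ties broken to the left, is its *main piece* $I^\circ$. The others are *stray*. Let $\Delta(m)$ be the total length of the stray pieces of $m$.

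**Proposition 1.** *There is $c_*>0$ with the following property. For every $\epsilon>0$ there is $C$ such that, for each $x\ge1$, outside an event of probability at most $x^{-\eta}$,*

$$
\sum_{k(m)=k}e^{c_*\Delta(m)}\prod_{I\in m}W(I)\le x\,C^{k+1}\,n^{-(K+1)d/2+\epsilon}\,e^{\kappa'\Psi(k-K)/2}
$$

*for all $k$, provided $\omega_n\in[1/2,\bar\omega]$.*

*Proof.* Put $n_j=|I\cap A_j|$. By the definition of $\bar G$,

$$
W(I)\le\exp\Big\{\bar\omega\sum_{\text{pieces }J}\bar G(J)\Big\}\int\exp\Big\{-\frac\delta2\sum_jn_jr_j(\theta)+6b\sum_jg(|\theta-\theta_j|)\Big\}\pi(\theta)\,d\theta.\tag{5.9}
$$

Since $r_j+r_{j+1}\ge c$ everywhere,

$$
\sum_jn_jr_j(\theta)\ge c\sum_j\min(n_j,n_{j+1})\ge c'(|I|-|I^\circ|).
$$

The last inequality is immediate for two pieces. With more pieces, every piece except possibly the second adjoins a complete true segment inside $I$, whose length is at least $c_0n$.

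The sum $\sum_jn_jr_j(\theta)$ is also at least its term for $I^\circ$. Averaging the two lower bounds and using (A5), we get, for some $c_*>0$,

$$
W(I)\le C|I^\circ|^{-d/2}e^{\bar\omega\bar G(I^\circ)}\prod_{\text{stray }J}e^{\bar\omega\bar G(J)-2c_*|J|}.\tag{5.10}
$$

Within $A_j$, only the first and last pieces can be stray. The main pieces in $A_j$ therefore partition an interval $B_j$, possibly empty. The stray lengths and the partitions of the $B_j$ determine $m$ up to $2^K$ choices.

Let each nonempty $B_j$ carry $k_j$ changes. If $h$ of the $B_j$ are empty, then $\sum k_j=k-K+h$, and $h>0$ forces $n\le\Delta/c_0$. For nonempty $B_j$ we have $|A_j|/|B_j|\le1+\Delta$. Lemma 2 and the log-sum inequality now give

$$
\prod_{B_j\ne\emptyset}\big(EY_{k_j}(B_j)^\eta\big)^{1/\eta}\le C^{k+1}(1+\Delta)^{C}\,n^{-(K+1)d/2+\epsilon}\,e^{\kappa'\Psi(k-K)/2}.
$$

Bound the sum in the proposition by (5.10), and take the $\eta$th moment of that bound. Use subadditivity over the stray lengths and over the at most $(k+1)^{K+1}$ vectors $(k_j)$. The stray pieces and the $B_j$ are disjoint, so their contributions are independent.

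By Lemma 1, the stray pieces contribute at most $C(1+\Delta)^Ce^{-\eta c_*\Delta}$. This is summable over the stray lengths, even after multiplication by a power of $1+\Delta$. Markov's inequality, with failure probability $2^{-k-1}x^{-\eta}$ for each $k$, completes the proof. ∎

#### Part 2: the lower bound

Here $\rho$ may be infinite. For a closed ball $D\subset\Theta$, let $X_i^D$ be the average of $X_i(\theta)$ under $\pi(\cdot\mid D)$. Jensen's inequality gives

$$
\log W(I)\ge\log\pi(D)+\omega_n\sum_{i\in I}X_i^D.\tag{5.11}
$$

First let $D$ have center $\theta_j$ and radius $L^{-1/2}$, with $L$ large. Then $\log\pi(D)\ge-\frac d2\log L-C$. For $i\in A_j$, both $|EX_i^D|$ and $E(X_i^D)^2$ are at most $C/L$. By Doob's inequality, every interval $U\subset A_j$ of length at most $2L$ satisfies

$$
ET(U)^2\le C,\qquad\text{where }T(U)=\max_{\text{intervals }I\subset U}\Big|\sum_{i\in I}X_i^D\Big|.\tag{5.12}
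$$

In particular,

$$
\log\prod_jW(A_j)\ge-\tfrac12(K+1)d\log n-O_P(1).\tag{5.13}
$$

Next let $0<\rho'<\rho_j$. Some $\theta'$ has $E_{Q_j}e^{X(\theta')/\rho'}>1$. By Fatou's lemma, a small fixed ball $D'$ around $\theta'$ satisfies

$$
E_{Q_j}\exp(X^{D'}/\rho')>1.\tag{5.14}
$$

**Lemma 3.** *Let $\xi_i$ be iid with $E\xi_1^2<\infty$ and $Ee^{\xi_1/\rho'}\in(1,\infty]$. Let $\Gamma$ be the largest sum of the $\xi_i$ over a nonempty interval in $\{2,\dots,L-1\}$. For large $L$,*

$$
P(\Gamma<\rho'\log L)\le e^{-L^c},\qquad E(\rho'\log L-\Gamma)_+^2\le C.
$$

*Proof.* Let $\mathcal I$ be the Cramér rate function of $\xi_1$. By convex duality, some $x$ has $x/\rho'>\mathcal I(x)\ge0$. Cramér's theorem (Dembo and Zeitouni, 1998, Section 2.2) gives

$$
P(\xi_1+\dots+\xi_h\ge hx)\ge e^{-h\mathcal I(x)-o(h)}.
$$

For $h=\lceil\rho'\log L/x\rceil$, this is at least $L^{-1+2c}$ for some $c>0$.

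Take $\lfloor(L-2)/h\rfloor$ disjoint intervals of length $h$. The probability that all but the first have sum below $\rho'\log L$ is at most $e^{-L^c}$. That event is independent of the first sum, whose second moment is $O((\log L)^2)$. Both claims follow. ∎

**Proposition 2.** *For $\kappa'<\kappa$ there is $c>0$ such that, if $k\to\infty$ and $k\le cn$, then $\log\mathcal Z_k\ge\frac{\kappa'}2k\log(n/k)$ with high probability.*

*Proof.* Take $j$ with $\rho_j=\rho$. Put $N=\lfloor(k-K)/2\rfloor$ and $L=\lfloor|A_j|/N\rfloor$. Tile $A_j$ by $N$ blocks of length $L$ or $L+1$.

Consider the partitions that contain the true changes and two further changes strictly inside each block. If $k-K$ is odd, add one at the end of the first block. Each block meets three segments. By (5.12) and Chebyshev's inequality, $\sum_{\text{blocks}}T(U)\le CN$ with high probability.

There are three constructions, one for each term in $\kappa$.

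(a) Sum over all placements, of which there are at least $\binom{L-1}2^N$. Applying (5.11) around $\theta_j$ to every segment in $A_j$ gives

$$
\log\mathcal Z_k\ge(2-d)N\log L-CN-C\log n.
$$

(b) In each block, isolate the interval attaining $\Gamma$ for $\xi_i=X_i^{D'}$. Apply (5.11) with $D'$ to these $N$ intervals, and around $\theta_j$ to the at most $N+2$ other segments in $A_j$. Lemma 3 and Chebyshev's inequality give, for any $0<\rho'<\rho$,

$$
\log\mathcal Z_k\ge(\omega_n\rho'-d/2)N\log L-CN-C\log n.
$$

(c) Instead of using blocks, make the first $k-K$ points of $A_j$ singletons. Applying (5.11) to them with a fixed ball gives $\log\mathcal Z_k\ge-Ck-C\log n$.

Each bound holds with high probability. Since $N\log L=(\frac12+o(1))k\log(n/k)+O(k)$, the proposition follows for small $c$. ∎

### Proof of Theorem 2

We may take $q_n(k)\propto\phi_n^k$.

**Case (i): $\kappa<2a$.** Apply Proposition 1 with $\kappa'\in(\kappa,2a)$ and $x=n^\epsilon$, and bound the denominator by (5.13). For small $\epsilon$,

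$$
\Pi(k>K\mid z)\le O_P(n^{2\epsilon})\sum_{h\ge1}\big\{C\phi_n(en)^{\kappa'/2}\big\}^h\to0,
$$

$$
\Pi(k=K,\ \Delta>\log n\mid z)=O_P(n^{2\epsilon-c_*})\to0.
$$

If $k<K$, some true segment contains no main piece. Then $\Delta\ge c_0n$, and the posterior mass is exponentially small.

If $k=K$ and $\Delta\le\log n$, each true segment contains exactly one main piece. Hence $|t_j-\tau_j|\le\Delta$ for all $j$.

**Case (ii): $2a\le\kappa<\infty$.** Put $\gamma=1-2a/\kappa$. Proposition 1, with $x$ any power of $n$, gives

$$
\phi_n^k\mathcal Z_k\le n^C\big\{C\phi_n(en/k)^{\kappa'/2}\big\}^k\quad\text{for all }k.\tag{5.15}
$$

Take $\kappa'$ close to $\kappa$. For $k\ge n^{\gamma+\epsilon}$, the expression in braces is then at most $n^{-c}$. Together with (5.13), this shows $\Pi(k\ge n^{\gamma+\epsilon}\mid z)\to0$.

If $\gamma>0$, let $0<\epsilon<\gamma$ and $k_0=\lfloor n^{\gamma-\epsilon/2}\rfloor$. Proposition 2 gives, with high probability,

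$$
\log\big(\phi_n^{k_0}\mathcal Z_{k_0}\big)\ge c\,n^{\gamma-\epsilon/2}\log n.\tag{5.16}
$$

By (5.15), all $k\le n^{\gamma-\epsilon}$ together contribute at most $\exp(Cn^{\gamma-\epsilon}\log n)$, which is negligible in comparison.

**Case (iii): $\kappa=\infty$.** A partition and its segment parameters define a *path* $\vartheta_1,\dots,\vartheta_n$. Let $F_\epsilon(\vartheta)$ be the number of indices with $|\vartheta_i-\theta_j|\ge\epsilon$, where $i\in A_j$.

**Lemma 4.** *For each $\epsilon_0>0$ there is $c_1>0$ with the following property. For every $\zeta>0$ there is $c_2>0$ such that, with high probability, all paths with at most $c_2n$ changes satisfy*

$$
\sum_iX_i(\vartheta_i)+c_1F_{\epsilon_0}(\vartheta)\le\zeta n.
$$

*Proof.* Take $c_1$ from (A3), and put $X_i^*=c_1+\sup_\theta X_i(\theta)$. For a block $U\subset A_j$ of length $L$, let

$$
T_U^*=\sup_\theta\big\{S_U(\theta)+c_1L\,\mathbf 1(|\theta-\theta_j|\ge\epsilon_0)\big\}.
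$$

For any $\epsilon<\min(\epsilon_0,1)$, (A3) and (A4) give $0\le T_U^*\le C\epsilon\sum_UM_i$ with probability tending to one as $L\to\infty$. Also $T_U^*\le\sum_UX_i^*$. By uniform integrability, $ET_U^*/L\to0$.

Fix $L$ with $ET_U^*\le\zeta L/3$ for every $j$. Cut each true segment into such blocks and a remainder. By the law of large numbers, the blocks on which the path is constant contribute at most $\zeta n/2$.

The other indices number at most $L(c_2n+K+1)$. For any $h>0$ they contribute at most

$$
hL(c_2n+K+1)+\sum_iX_i^*\mathbf 1(X_i^*>h).
$$

Take $h$ large and then $c_2$ small. ∎

Let $\rho_j=\infty$ and fix $\epsilon\in(0,1)$. Put $L=\lfloor n^{\epsilon/2}\rfloor$. Choose $\rho'$ with $\epsilon\rho'/4>2a+2d+3$, and take $D'$ as in (5.14).

For $i\in A_j$ and $|\theta-\theta_j|\le\epsilon_0\le1$, (A4) gives $X_i(\theta)\le C_0\epsilon_0M_i$. Put $\xi_i=X_i^{D'}-C_0\epsilon_0M_i$. By monotone convergence, $Ee^{\xi_i/\rho'}>1$ for small $\epsilon_0$. We also require the closed ball of radius $2\epsilon_0$ about $\theta_j$ to lie in $\Theta$. By Lemma 3, with high probability every window of length $L$ in $A_j$ contains an interior interval $J$ with $\sum_J\xi_i\ge\rho'\log L$.

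By (5.13), the posterior denominator under the normalized prior is at least $e^{-o_P(n)}$. Lemma 4 then shows that paths with $k\le n^{1-\epsilon}$ and $F_{\epsilon_0}\ge c_0n/2$ have vanishing posterior mass. Every other path with $k\le n^{1-\epsilon}$ has a segment $I$ with

$$
|I\cap A_j|\ge L,\qquad|\theta_I-\theta_j|<\epsilon_0.\tag{5.17}
$$

Fix such an interval $I$ and split it as $I_1\cup J\cup I_2$, with $J$ as above. With high probability, uniformly in $I$ and in $|\theta-\theta_j|<\epsilon_0$,

$$
e^{\omega_nS_J(\theta)}\le CL^{-\rho'/2}W(J),\qquad e^{\omega_nS_{I_2}(\theta)}\le Cn^{2d}W(I_2).
$$

The first bound follows from (5.11). The second holds because $\sum_iM_i=O_P(n)$, so $S_{I_2}$ varies by at most 1 on the ball of radius $n^{-2}$ about $\theta$. Consequently

$$
\int_{|\theta-\theta_j|<\epsilon_0}e^{\omega_nS_I(\theta)}\pi(\theta)\,d\theta\le Cn^{2d}L^{-\rho'/2}\,W(I_1)W(J)W(I_2).
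$$

Compare each partition containing $I$ with the partition in which $I$ is split. The posterior probability that $I$ is a segment satisfying (5.17) is then at most $C\phi_n^{-2}n^{2d}L^{-\rho'/2}$. The sum over at most $n^2$ intervals tends to zero. Hence $\Pi(k\le n^{1-\epsilon}\mid z)\to0$. ∎

### Proof of Theorem 3

**Case (i).** Here $\kappa<2$. Let $\alpha$ be the first parameter of the beta prior, and assume $p_0\le1/2$. Then $q_n(K)\ge cn^{-K-\alpha}$. For $p\le p_0$ and $h\ge1$,

$$
(1-p)^{n-1-K-h}\le2^{K+h+1}e^{-np},\qquad p^he^{-np/2}\le s_h^h,\qquad\text{where }s_h=\min(p_0,h/n).
$$

Integrating gives $q_n(K+h)/q_n(K)\le C(p_0)(2s_h)^h$.

Take $\kappa'\in(\kappa,2)$, and put $\chi=1-\kappa'/2$ and $\epsilon=\min(\chi,c_*)/3$. Proposition 1 and (5.13) give

$$
\Pi(k>K\mid z)\le O_P(n^{2\epsilon})\sum_{h\ge1}(Cs_h^{\chi})^h,
$$

where $C$ does not depend on $p_0$. If $Cp_0^\chi\le1/2$, the sum is at most

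$$
\sum_{h\ge1}C(h/n)^\chi2^{1-h}=O(n^{-\chi}).
$$

Partitions with $k\le K$ are handled as in Case (i) of Theorem 2.

**Case (ii).** Take $2<\kappa'<\kappa$ and $k=\lfloor cn\rfloor$, with $c$ small. Integrating over $p\in[c,2c]$ gives

$$
\log q_n(k)\ge-k\log(1/c)-4cn-O(1).
$$

By Proposition 2, the posterior denominator is at least $e^{c_3n}$ with high probability, for some $c_3>0$. Hence the paths with $\sum_iX_i(\vartheta_i)\le c_3n/4$ have vanishing posterior mass.

By Lemma 4, these include all paths with at most $c_2n$ changes. For small $\epsilon$ they also include all paths with $F_\epsilon\le\epsilon n$. Indeed, for any $h>0$ such paths satisfy

$$
\sum_iX_i(\vartheta_i)\le C\epsilon\sum_iM_i+h\epsilon n+\sum_iX_i^*\mathbf 1(X_i^*>h),
$$

and we take $h$ large and then $\epsilon$ small. ∎

### Proof of Theorem 4

Fix $\mathcal S\supset\mathcal S^*$ with $|\mathcal S|\le2\bar d$, and put $u=\beta-\beta_j$. Then

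$$
X(\beta)=\big\{e\,x_{\mathcal S}'u-(x_{\mathcal S}'u)^2/2\big\}/\sigma^2\le e^2/(2\sigma^2).
$$

Condition (A2) holds with no remainder, and (A3) follows from the law of large numbers. Condition (A4) holds with $M=C(1+|y|)$, and (A5) is clear.

If $v_j<\infty$, conditioning on the covariates gives

$$
Ee^{\lambda X(\beta)}\le E\exp\Big\{-\frac{\lambda(1-\lambda v_j/\sigma^2)}{2\sigma^2}(x_{\mathcal S}'u)^2\Big\},\tag{5.18}
$$

so $\rho_j\le v_j/\sigma^2$. Varying only the intercept gives $\rho_j\ge v_j/\sigma^2$, also when $v_j=\infty$. Theorem 2 therefore applies conditionally on $\mathcal S=\mathcal S^*$. This proves (ii), and reduces (i) to selection consistency.

Let $\rho<\infty$. By (B1), inequality (5.18) yields (5.2) with a constant that is uniform in $\mathcal S$. The remaining steps of Part 1 use only the bounds in (A2), (A4) and (A5) and the distances between the $\beta_j$. These are also uniform. There are polynomially many sets $\mathcal S$, so Proposition 1 holds for all of them simultaneously if $x$ is a large power of $n$.

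**Part 1: $\mathcal S\supsetneq\mathcal S^*$.** The index of this model satisfies $\kappa_{\mathcal S}\le(\kappa-\frac12)_+$.

If $\kappa\le2a$, then $\kappa_{\mathcal S}<2a$, and (5.15) bounds the evidence $\sum_k\phi_n^k\mathcal Z_k$ of $\mathcal S$ by $n^C$. The evidence of $\mathcal S^*$ is at least $n^{-C}$ by (5.13). The prior ratio is at most $\tilde p_n$, which decreases faster than any power of $n$.

If $\kappa>2a$, then (5.15) bounds the log evidence of $\mathcal S$ by $n^{\gamma'}$ for some $\gamma'<\gamma=1-2a/\kappa$. By (5.16), this is negligible against the log evidence of $\mathcal S^*$.

In both cases the total posterior mass of these sets tends to zero.

**Part 2: $\mathcal S\not\supset\mathcal S^*$.** Regard the slab as a measure on $\mathbb R^{\mathcal S\cup\mathcal S^*}$, and define $\bar G$ in that larger model. For some $j$, we have $r_j\ge c$ on the support of the slab. Thus (5.9) gives

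$$
\prod_{I\in m}W(I)\le e^{-cn}\,C^{k+1}\exp\Big\{\bar\omega\sum_{\text{pieces }J}\bar G(J)\Big\}.
$$

There are at most $e^{\Psi(k)}$ partitions with $k$ changes, and for each of them $\prod_J|J|\le n^Ce^{\Psi(k)}$. Multiply the last display by $\phi_n^k$ and sum over $m$. By subadditivity and Lemma 1, the $\eta$th moment of the resulting upper bound is at most

$$
e^{-\eta cn}\,n^C\sum_k(C\phi_n^\eta)^ke^{2\Psi(k)}=e^{-\eta cn+o(n)},
$$

because $\phi_n\to0$. The prior ratio to $\mathcal S^*$ is at most $\tilde p_n^{-\bar d}=e^{o(n)}$. Markov's inequality, a union bound over $\mathcal S$, and (5.13) complete the proof. ∎
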